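\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\gk}{\tilde g(x_k)}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof of Convergence for Inexact Normalized Gradient Methods
under $(L_0,L_1)$-Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Inexact Normalized Gradient Methods}
\institute{}
\maketitle

\begin{abstract}
The $(L_0,L_1)$-smoothness condition covers objectives whose curvature grows
with the gradient. Kovalev and Stonyakin showed that Normalized Gradient
Descent minimizes a quasi-convex function of this class to accuracy $\eps$ in
$\mathcal O(L_0R_0^2/\eps+L_1^2R_0^2)$ steps, where $R_0$ is the initial
distance to a minimizer, even if the gradient directions carry an error of order
$\sqrt\eps$. We give a short, self-contained proof. Until the target accuracy
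is reached, no step increases the distance to the minimizer, so the errors do
not accumulate and the trajectory needs no separate bound. The proof removes
two hypotheses and at least doubles the admissible error. The same argument
recovers their guarantees for Polyak stepsizes and proves convergence of their
adaptive variant, which they left without analysis.

\keywords{Generalized Smoothness \and Quasi-Convexity \and Inexact Gradient.}
\end{abstract}

\section{Introduction}

\subsection{Related Works}
A single Lipschitz constant for the gradient describes many learning problems
poorly. The $(L_0,L_1)$-smoothness condition \cite{zhang,chen} lets this
constant grow with the gradient norm. For convex functions and exact gradients,
Polyak stepsizes are analyzed under this condition in \cite{gorbunov,vankov},
and Normalized Gradient Descent (NGD) in \cite{vankov}.

A method that can only compare function values learns the gradient direction
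only approximately \cite{comparisons}. Such an error enters the analysis
multiplied by the distance to a minimizer, so this distance must be controlled.
Gasnikov et al.\ \cite{gasnikov} assume it is bounded, and Scheinberg and Xiong
\cite{scheinberg} use projections. The results of \cite{nedic,hu} on noisy
subgradient methods require a compact feasible set or a sharpness condition.

Kovalev and Stonyakin \cite{ks} need none of these. Their main result
\cite[Theorem~1]{ks} concerns inexact NGD for quasi-convex $(L_0,L_1)$-smooth
functions. Its proof, the only one we know, has three stages. The first sums a
distance recursion and solves a quadratic inequality in the error level, to keep
the iterates within twice the initial distance. The second sums the recursion
again, to find a supporting hyperplane near the minimizer. The third converts
this into a function value, using a lemma of Nesterov \cite{nesterov} and a
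two-point smoothness inequality. Later work \cite{richtarik,lobanov} obtains
accelerated rates from comparisons, for other methods and convex objectives.

Our proof follows instead the argument of Hazan, Levy and Shalev-Shwartz
\cite[Theorem~4.1]{hazan}, who treat exact directions and a stepsize tuned to
the accuracy. From them we take the idea of testing quasi-convexity at one point
of a ball around the minimizer; it goes back to the classical theory of
subgradient methods \cite{shor,nesterov84}. That noise reduces the progress of a
step by the error times the distance is also standard \cite{nedic,hu}. What we
add is the observation that the remaining progress keeps the distance below its
initial value, so the argument supplies the bound that it needs.

\subsection{Our Contribution}
\begin{enumerate}
\item We prove \cite[Theorem~1]{ks}, under weaker hypotheses, by one induction
(Theorem~\ref{th:ngd}). The first stage above and Nesterov's lemma are not
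needed, and smoothness is used only near the minimizer. The whole proof is in
Subsections \ref{p:ball} and \ref{p:ngd}, and uses only calculus.
\item We obtain \cite[Theorem~2]{ks}, on Polyak stepsizes, in the same way
(Theorem~\ref{th:polyak}), without counting the iterations with a large gradient.
\item We give a rate for the adaptive method \cite[Algorithm~3]{ks}
(Corollary~\ref{cor}).
\end{enumerate}
Three formulas in the statements of \cite{ks} contain a wrong factor and are
false as printed. Remarks \ref{rem:ngd} and \ref{rem:polyak} give the
corrections, and our claims refer to the corrected statements.

\section{Problem Statement and Assumptions}
Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with a global minimizer
$x^*$ and minimum $f^*$. The norm is Euclidean. We work with the four
assumptions of \cite{ks}.

\medskip\noindent\textbf{Assumption 1 (Convexity).} For some $\mu\ge0$ and all $x,y$,
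\[
f(y)\ge f(x)+\inner{\nabla f(x)}{y-x}+\tfrac{\mu}{2}\|y-x\|^2 .
\]

\noindent\textbf{Assumption 2 (Quasi-convexity).} If $f(y)\le f(x)$, then
$\inner{\nabla f(x)}{y-x}\le0$.

\medskip\noindent\textbf{Assumption 3 ($(L_0,L_1)$-smoothness).} For some
$L_0,L_1>0$ and all $x,y$,
\[
\|\nabla f(x)-\nabla f(y)\|\le
\Bigl(L_0+L_1\sup_{z\in[x,y]}\|\nabla f(z)\|\Bigr)\|x-y\| .
\]

\noindent\textbf{Assumption 4 (Inexact direction).} For some $\delta\in[0,1)$,
a query at $x$ returns a unit vector $\tilde g(x)$ within distance $\delta$ of
$\nabla f(x)/\|\nabla f(x)\|$.

\medskip
As is implicit in \cite{ks}, the supremum in Assumption~3 is finite, and the
gradient in Assumption~4 is nonzero. We use Assumption~4 only at iterates that
have not reached the target accuracy.

Smoothness enters only through the next bound. It is a known estimate
(see \cite[Lemmas 2.5 and 2.6]{vankov} and \cite[Lemma~2]{ks}), which we prove
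by the usual Gr\"onwall argument \cite{chen}.

\begin{lemma}\label{lem:ball}
Under Assumption~3, if $\|z-x^*\|\le\frac{3}{2L_1}$, then
$f(z)-f^*\le L_0\|z-x^*\|^2$.
\end{lemma}
\begin{proof} See Subsection~\ref{p:ball}. \end{proof}

Hence, for $\eps>0$, we have $f\le f^*+\eps$ on the closed ball around $x^*$ of radius
\[
r=r(\eps):=\min\Bigl\{\frac{3}{2L_1},\sqrt{\frac{\eps}{L_0}}\Bigr\}.
\]

\section{Normalized Gradient Descent}
All methods in this paper start from a point $x_0$ and make $N\ge1$ steps
\begin{equation}\label{eq:method}
x_{k+1}=x_k-\beta_k\gk,\qquad \beta_k>0,\quad k=0,\dots,N-1.
\end{equation}
We write $R_k=\|x_k-x^*\|$ and $\Delta_k=f(x_k)-f^*$.

\begin{theorem}\label{th:ngd}
Let Assumptions 2--4 hold, let $\eps,\hat\beta>0$, and take
$\beta_k=\hat\beta/\sqrt{N+1}$. If
\begin{equation}\label{eq:hyp}
\delta R_0\le\frac r2
\qquad\text{and}\qquad
N+1\ge\frac1{r^2}\Bigl(\frac{R_0^2+\hat\beta^2}{\hat\beta}\Bigr)^2,
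\end{equation}
then $\min_{0\le k\le N}f(x_k)-f^*\le\eps$.
\end{theorem}
\begin{proof} See Subsection~\ref{p:ngd}. \end{proof}

Since $1/r^2=\max\{4L_1^2/9,\,L_0/\eps\}$, the hypotheses of
\cite[Theorem~1]{ks} read
\begin{gather*}
\hat\beta<\sqrt3R_0,\qquad
N+1\ge Q:=\frac1{r^2}\Bigl(\frac{R_0^2+4\hat\beta^2}{\hat\beta}\Bigr)^2,\\
\delta R_0\le\frac14\min\Bigl\{r,\
\frac{3R_0^2-\hat\beta^2}{2\hat\beta^2+4R_0\hat\beta\sqrt Q}\Bigr\}.
\end{gather*}
They imply \eqref{eq:hyp}, and the method and the conclusion are the same. The
bound on $\hat\beta$ and the last term of the minimum come from the first stage
of the proof in \cite{ks}, and they disappear with it.

\begin{remark}\label{rem:ngd}
The value of $Q$ above is the one derived in the proof in \cite{ks}. The
statement there has $\hat\beta^2$ in place of $\hat\beta$ in the denominator.
For $\hat\beta\le1$ that version also follows from Theorem~\ref{th:ngd}. For
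large $\hat\beta$ it fails even with $\delta=0$; see
Subsection~\ref{p:ex}(a).
\end{remark}

The theorem rests on the following estimate for one step.

\begin{lemma}\label{lem:step}
Under Assumptions 2--4, if $\Delta_k\ge\eps$ and $\delta R_k\le r/2$, then
\[
R_{k+1}^2\le R_k^2-\beta_k(r-\beta_k).
\]
\end{lemma}
\begin{proof} See Subsection~\ref{p:ngd}. \end{proof}

Geometrically, the exact gradient separates $x_k$ from the whole ball of radius
$r$ around $x^*$, and the inexact direction still separates it from the ball of
radius $r/2$.

\section{Gradient Descent with Polyak Stepsizes}
Suppose now that $f^*$ is known, and write $G_k=\|\nabla f(x_k)\|$. Nothing in
this section is needed for Theorem~\ref{th:ngd}.

\begin{theorem}\label{th:polyak}
Let Assumptions 1, 3 and 4 hold, and take $\beta_k=\Delta_k/M$. Suppose that
$G_k\le M$ and $\Delta_k>\eps>0$ for all $k<N$. Let $0<c<\eps/R_0$ and
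\begin{equation}\label{eq:hyp2}
\delta R_0\le\frac18\min\Bigl\{\frac c{L_0},\frac1{L_1}\Bigr\}.
\end{equation}
\begin{enumerate}
\item For every $k<N$ we have $G_k>c$, and
\[
R_k^2-R_{k+1}^2\ge
\begin{cases}
c/(16ML_1^2)&\text{if }G_k\ge L_0/L_1,\\
c\Delta_k/(4ML_0)&\text{if }G_k<L_0/L_1.
\end{cases}
\]
\item If $c\le L_0/L_1$, then $\min_{k<N}\Delta_k\le 4ML_0R_0^2/(cN)$.
\item If $c\le L_0/L_1$ and $\mu>0$, then
$R_N^2\le\bigl(1-\frac{\mu c}{8ML_0}\bigr)^NR_0^2$.
\end{enumerate}
\end{theorem}
\begin{proof} See Subsection~\ref{p:polyak}. \end{proof}

Each item improves the constant in the corresponding item of
\cite[Theorem~2]{ks}. Moreover, item~2 needs no lower bound on $N$, and the
exponent in item~3 counts all iterations.

\begin{remark}\label{rem:polyak}
Let $\nu=0.567\ldots$ solve $\nu e^\nu=1$. The error condition of \cite{ks}
should read
\begin{equation}\label{eq:ks}
\delta R_0\le\frac{\nu c}{16}
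\min\Bigl\{\frac1{L_0},\frac{\nu}{4L_1^2\max_{k<N}\Delta_k}\Bigr\},
\end{equation}
and its bound on the gap should read $8ML_0R_0^2/(\nu c(N+1))$. The printed
versions have $L_1$ in place of $L_1^2$, and no $c$ in the gap bound. Both
corrections are necessary; see Subsection~\ref{p:ex}(b),(c).

Condition \eqref{eq:ks} implies \eqref{eq:hyp2}. For $c\le L_0/L_1$ its first
term suffices, so the printed condition works too. For $c>L_0/L_1$, use its
second term and $\Delta_0>c/(4L_1)$. The latter is \eqref{eq:margin} below for
$k=0$, which is proved without any condition on $\delta$.
\end{remark}

The adaptive method \cite[Algorithm~3]{ks} takes $\beta_k=\Delta_k/M_k$, where
$M_k$ is the positive root of $\nu M_k^2=2(L_0+L_1M_k)\Delta_k$. It is studied
there only numerically. Lemma~\ref{lem:step} covers it, even without convexity.

\begin{corollary}\label{cor}
Under Assumptions 2--4, if $\delta R_0\le r/2$ and $N\ge8R_0^2/r^2$, then the
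adaptive method satisfies $\min_{k<N}\Delta_k\le\eps$.
\end{corollary}
\begin{proof} See Subsection~\ref{p:cor}. \end{proof}

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:ball}}\label{p:ball}
Fix a unit vector $w$ and put $u(t)=\|\nabla f(x^*+tw)\|$, so that $u(0)=0$. By
Assumption~3, $u$ is locally Lipschitz and $u'\le L_0+L_1u$ almost everywhere.
Thus $(L_0+L_1u(t))e^{-L_1t}$ is nonincreasing, and
$u(t)\le L_0(e^{L_1t}-1)/L_1$ for $t\ge0$. For $s=L_1t>0$ we get
\[
f(x^*+tw)-f^*\le\int_0^tu(\tau)\,d\tau\le L_0t^2\,\frac{e^s-1-s}{s^2}.
\]
The fraction increases with $s$, as its power series shows. At $s=3/2$ it is
less than $1$, since $e^{3/2}<9/2$. \qed

\subsection{Proofs of Lemma~\ref{lem:step} and Theorem~\ref{th:ngd}}\label{p:ngd}
\emph{The lemma.} Put $n_k=\nabla f(x_k)/\|\nabla f(x_k)\|$ and
$v_k=\inner{n_k}{x_k-x^*}$. By Assumption~4, $\gk$ is a unit vector with
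$\inner{\gk}{x_k-x^*}\ge v_k-\delta R_k$. Expanding the square therefore gives
\begin{equation}\label{eq:step}
R_{k+1}^2\le R_k^2-\beta_k(2v_k-2\delta R_k-\beta_k).
\end{equation}
By Lemma~\ref{lem:ball}, the point $z=x^*+rn_k$ satisfies
$f(z)\le f^*+\eps\le f(x_k)$. Quasi-convexity gives $\inner{n_k}{z-x_k}\le0$,
that is, $v_k\ge r$. Hence $2v_k-2\delta R_k\ge r$. \qed

\medskip\noindent
\emph{The theorem.} Let $\beta=\hat\beta/\sqrt{N+1}$ and $D=\beta(r-\beta)$.
The condition on $N$ in \eqref{eq:hyp} says exactly that
\[
R_0^2\le r\hat\beta\sqrt{N+1}-\hat\beta^2=(N+1)D .
\]
In particular, $D\ge0$. Suppose that $\Delta_k>\eps$ for all $k<N$, since
otherwise we are done. If $k<N$ and $R_k\le R_0$, then Lemma~\ref{lem:step}
applies and gives $R_{k+1}^2\le R_k^2-D\le R_0^2$. By induction,
\[
R_N^2\le R_0^2-ND\le D\le r^2 ,
\]
and so $\Delta_N\le\eps$ by Lemma~\ref{lem:ball}. \qed

\subsection{Proof of Theorem~\ref{th:polyak}}\label{p:polyak}
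We keep the notation $n_k,v_k$ and inequality \eqref{eq:step}, which used only
Assumption~4. Let $k<N$, and assume inductively that $R_k\le R_0$. Convexity
gives $cR_0<\Delta_k\le G_kR_0$, so $G_k>c$.

Put $m=\min\{G_k/L_0,1/L_1\}$ and $z=x^*+\frac m2n_k$. As in the standard proof
of cocoercivity, we bound $f(z)$ from below by convexity and from above by
smoothness, here Lemma~\ref{lem:ball}:
\[
\Delta_k+G_k\Bigl(\frac m2-v_k\Bigr)\le f(z)-f^*\le\frac{L_0m^2}4\le\frac{G_km}4 .
\]
Since $\Delta_k/G_k\ge\beta_k$ and $R_0\ge v_k$, it follows that
\begin{equation}\label{eq:margin}
v_k\ge\beta_k+\frac m4
\qquad\text{and}\qquad
\Delta_k>cR_0\ge\frac{cm}4 .
\end{equation}
Condition \eqref{eq:hyp2} and $G_k>c$ give $\delta R_k\le m/8$. The bracket in
\eqref{eq:step} is thus at least $m/4$, and
\[
R_k^2-R_{k+1}^2\ge\frac{m\Delta_k}{4M}\ge\frac{cm^2}{16M}.
\]
This closes the induction. It also proves item~1, because $m=1/L_1$ in the first
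case and $m>c/L_0$ in the second.

If $c\le L_0/L_1$, then $m\ge c/L_0$ in both cases, so
$R_k^2-R_{k+1}^2\ge c\Delta_k/(4ML_0)$ for every $k<N$. Summing gives item~2.
Substituting $\Delta_k\ge\mu R_k^2/2$ gives item~3. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{p:cor}
Suppose that $\Delta_k>\eps$ for all $k<N$, and put $r_k=r(\Delta_k)\ge r$. With
$a=\beta_k\sqrt{L_0/\Delta_k}$ and $b=2L_1\beta_k/3$, the equation for $M_k$
becomes $2a^2+3b=\nu$. Since $5/9<\nu<1$, the ratio $\beta_k/r_k=\max\{a,b\}$
lies in $[1/6,5/6]$. If $R_k\le R_0$, then Lemma~\ref{lem:step}, with $\Delta_k$
in place of $\eps$, gives
\[
R_k^2-R_{k+1}^2\ge\beta_k(r_k-\beta_k)\ge\frac{5r_k^2}{36}>\frac{r^2}8 .
\]
By induction, $R_N^2<R_0^2-Nr^2/8\le0$, which is impossible. \qed

\subsection{Examples for Remarks \ref{rem:ngd} and \ref{rem:polyak}}\label{p:ex}
\textbf{(a) The denominator of $Q$.} Take $f(x)=x^2/2$, $L_0=1$, $L_1=1/4$,
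$\eps=16$, $\delta=0$, $x_0=100$ and $\hat\beta=50$. The printed formula gives
$Q=4$ and allows $N=3$. The iterates are $100,75,50,25$, and each has a gap
above $300$.

\medskip\noindent
\textbf{(b) The power of $L_1$.} Take $s=10^7$ and
$f(y,z)=\cosh(sy)+(sz)^2/2$. Then
$\|\nabla^2f\|=s^2\cosh(sy)\le s^2+s\|\nabla f\|$, so Assumption~3 holds with
$L_0=s^2$ and $L_1=s$. Let $x_0=(20,40)/s$, $\eps=10^8$, $c=10^6s$ and $N=1$.
Here $R_0<45/s$ and $2\cdot10^8<\Delta_0<3\cdot10^8$, so $cR_0<\eps$ and the
printed version of \eqref{eq:ks} allows every $\delta<1$. The vector
$\tilde g=(1,-1)/\sqrt2$ is within $0.8$ of $n_0$, but $\inner{\tilde g}{x_0}<0$.
Hence $R_1>R_0$, while $\Delta_1>\eps$ for large $M$.

\medskip\noindent
\textbf{(c) The factor $c$.} Take $a=1/100$, $f(x)=ax^2/2$, $L_0=L_1=M=a$,
$\eps=a/10$, $c=a/20$, $\delta=0$, $x_0=1$ and $N=1$. The requirements
$c<L_0/L_1$ and $N+1>32R_0^2ML_1^2/(\nu^2c)$ of \cite{ks} hold. The gaps are
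$\Delta_0=a/2$ and $\Delta_1=a/8$. Both exceed $\eps$, whereas the printed bound
is $4a^2/\nu<\eps$.

\end{document}
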